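# One Item per Region and Period Generically Identifies Spatiotemporal Autoregressions for Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regional compositions are often computed from counts. When the counts are small, log-ratios are undefined and zero replacement biases the estimated dynamics. This paper studies the extreme case in which only the category of a single item is recorded for each region and period. We prove that these labels globally identify a Gaussian spatiotemporal autoregression in log-ratio coordinates, under an explicit non-resonance condition on its characteristic roots. Under a stronger condition, which still holds for almost every parameter value, the transformation may be unknown. The labels then determine the entire law of the unobserved compositions, including the probabilities of structural zeros, and they determine a one-to-one transformation up to an affine map. For the log-ratio model, we construct a moment estimator that is asymptotically normal at the rate $\sqrt{nT}$ available with exact compositions. If non-resonance holds uniformly over the networks, no restriction on the relative growth of $n$ and $T$ is needed.

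*Keywords: Compositional counts, structural zeros, identification, spatial econometrics, hidden Markov models*

## 1 Introduction

Shares of property types or economic sectors describe how a regional economy is organised, and their movements show how change persists and spreads. Eckardt and Otto (2025) model such movements by a spatiotemporal autoregression in isometric log-ratio (ilr) coordinates, building on Yu et al. (2008) and Yang and Lee (2017). Their theory treats each composition as exactly observed and strictly positive, and they name count and zero-inflated models as directions for further work. These directions raise a basic question: how many items must be counted in each region and period before the model can be recovered?

The usual model for compositional counts places a multinomial distribution on top of a logistic-normal composition (Aitchison and Shen, 1980). It has long been fitted to dependent data by Bayesian methods (Cargnoni et al., 1997; Paciorek and McLachlan, 2009), and Tang et al. (2026) compare current treatments of zeros. With independent observations, $N$ items reveal only the moments of the composition up to order $N$. One item reveals only its mean.

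Results for related dynamic models rely on further information. Mathur et al. (2026) identify a Poisson log-normal vector autoregression from closed-form moments, including within-period second moments of unbounded counts. Jia et al. (2023) and Düker et al. (2024) study deterministic transformations of standardised Gaussian series, where the marginal distribution reveals the transformation. Keenan (1982) studies binary series generated from a scalar latent process through a response function. General results for hidden Markov models use finitely many hidden states (Allman et al., 2009), injective observation operators (Hu and Shum, 2012) or additive noise (Gassiat et al., 2020). To our knowledge, none covers a continuous multivariate state observed through finitely many categories and an unknown link.

We show that one item is enough, because temporal dependence can replace repeated sampling. The covariance of two labels $h$ periods apart is a sum of exponentials in $h$, whose bases are products of characteristic roots. When products of different lengths can be told apart, each part of the sum can be continued to $h=0$. Repeating this operation recovers what arbitrarily many items from one region and period would have shown.

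Several ingredients are classical. The covariance expansion is Mehler's formula, used for transformed time series by Granger and Newbold (1976). Extrapolating a covariance to lag zero is the idea behind the geostatistical nugget effect. The weaker of our root conditions is that of Poincaré's linearisation theorem (Sternberg, 1957), which also governs the uniqueness of Koopman eigenfunctions (Kvalheim and Revzen, 2021).

Section 2 describes the difficulty caused by small counts. Section 3 presents the model and the results, Section 4 examines their limits, and Section 5 concludes. The proofs are in the Appendix.

## 2 Regional Compositions Built from Few Items

Both case studies of Eckardt and Otto (2025) start from counts: transactions in 24 Berlin postcode areas over 240 months, and firms in 2,793 Spanish municipalities over ten years. The regressors are an intercept and, for Berlin, seasonal terms. We call a region–period pair a *cell*. Finer maps or shorter periods leave fewer items in each cell.

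Transforming the counts does not solve the problem. Consider one region and two parts, with a log-ratio that follows a Gaussian AR(1) process with coefficient $\pi\in(0,1)$. Draw a fixed number of items per period, and let $\phi_t$ be any non-constant function of the counts, such as a log-ratio after zero replacement. Then
$$
\operatorname{Cov}(\phi_{t+h},\phi_t)=\sum_{k\ge1}a_k^2\pi^{kh},\qquad h\ge1,
$$
where the $a_k$ are the Hermite coefficients of the conditional mean of $\phi_t$. Sampling noise gives $\sum_{k\ge1}a_k^2<\operatorname{Var}(\phi_t)$, so the first autocorrelation is strictly below $\pi$. Least squares therefore understates persistence under every replacement rule.

The same formula suggests the remedy. Its decay rate is $\pi$ whenever $a_1\ne0$, and it then determines every $a_k^2$. Their sum is the variance with the sampling noise removed.

## 3 Modelling Framework for Sparsely Observed Compositions

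### 3.1 Compositions and labels in space-time

Let $\mathbb S^D$ be the closed unit simplex with $D$ parts, and put $p=D-1$. Let $V$ be a $p\times D$ matrix with orthonormal rows orthogonal to the vector of ones. The $n\times p$ matrices $Y_t$ follow
$$
Y_t=X_tB+WY_t\Psi+\sum_{\ell=1}^LY_{t-\tau_\ell}\Pi_\ell+E_t,\qquad 1\le\tau_1<\dots<\tau_L=\tau, \tag{1}
$$
where $W\ne0$ has zero diagonal. Write $Y_{it}\in\mathbb R^p$ for the $i$th row, taken as a column vector. The composition of cell $(i,t)$ is $Z_{it}=g(Y_{it})$, for a Borel *link* $g:\mathbb R^p\to\mathbb S^D$. The log-ratio model has $g=\operatorname{ilr}^{-1}$, so that $g(y)$ is proportional to $\exp(V^\top y)$. We put $G=Vg$.

We observe one *label* $\xi_{it}$ per cell, coded as a unit vector in $\mathbb R^D$. Given the latent process, the labels are independent with means $Z_{it}$. A randomly chosen item from a multinomial count is such a label, so the results apply to any positive totals.

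**Assumption 1.** The rows of the $E_t$ are independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$. The regressors are deterministic with period $m$, and $\sum_{t=1}^mX_t^\top X_t\succ0$. The matrix $S=I-\Psi^\top\otimes W$ is invertible, and $y_t=\operatorname{vec}Y_t$ is the causal solution of the stable reduced form
$$
y_t-\mu_t=\sum_{r=1}^{\tau}\Phi_r(y_{t-r}-\mu_{t-r})+e_t,\qquad e_t\sim N(0,\Omega),\quad\Omega\succ0. \tag{2}
$$

Here $\mu_t$ has period $m$, and $\Phi_r=0$ at lags not in (1). The parameter $\theta=(B,\Psi,\Pi_1,\dots,\Pi_L,\Sigma)$ satisfies
$$
S\Phi_{\tau_\ell}=\Pi_\ell^\top\otimes I_n,\quad S\Omega S^\top=\Sigma\otimes I_n,\quad \operatorname{vec}(X_tB)=S\mu_t-\sum_\ell(\Pi_\ell^\top\otimes I_n)\mu_{t-\tau_\ell}. \tag{3}
$$

The *window* at $t$ consists of the cells at times $t-\tau+1,\dots,t$. The state $x_t$ stacks their centred latent values. It is a stationary Markov chain with companion matrix $F$ and covariance $\Gamma\succ0$. Stability means that $F$ has spectral radius below one. We write $\mathbf G_t(x_t)$ for the vector that stacks $G(Y_a)$ over the cells $a$ of the window, in the same order as $x_t$.

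**Assumption 2.** In every cell $a$, the matrix $\operatorname{Cov}(G(Y_a),Y_a)$ is non-singular.

For a Lipschitz link, this matrix is $\mathrm E[\nabla G(Y_a)]\operatorname{Var}(Y_a)$. The log-ratio link satisfies the assumption because $\nabla G=V(\operatorname{diag}g-gg^\top)V^\top\succ0$. So does the Euclidean projection onto the simplex of Butler and Glasbey (2008), which produces exact zeros. Its Jacobian is positive semidefinite almost everywhere and is the identity on an open set.

### 3.2 Identification

Call the eigenvalues of $F^m$ the *roots*. Let $\Lambda_k$ be the set of products of $k$ roots, with repetitions allowed.

**Assumption 3.** One of the following holds, as specified in each result.

(a) No root is a product of two or more roots: $\Lambda_1\cap\Lambda_k=\emptyset$ for all $k\ge2$.

(b) The sets $\Lambda_1,\Lambda_2,\dots$ are pairwise disjoint.

Condition (b) implies (a). Both exclude a zero root, so $\Pi_L$ is invertible. Since long products tend to zero, (a) is an open condition with finitely many cases to check. For the Spanish estimates, with the insignificant $\Psi$ set to zero, the roots are $0.981$ and $0.937$. Condition (a) holds there because $0.981^3>0.937>0.981^4$.

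**For every $W$ and every lag set, (b) holds for almost every parameter value.** To see this, let $\Pi_L$ be invertible and replace each $\Pi_\ell$ by $c^{\tau_\ell}\Pi_\ell$. Every root is multiplied by $c^m$, so a given equality between products of different lengths holds for at most one $c>0$. Only countably many $c$ are exceptional, and Fubini's theorem gives the claim.

In the next three theorems, primes denote a competing model with the same $n$, $D$, $\tau$ and $m$. It may have an unrestricted stable reduced form, and it need not satisfy Assumption 3.

**Theorem 3.1 (log-ratio link).** *Let two models of the form (2) have the log-ratio link, and let the first satisfy Assumption 3(a). If their labels have the same means and the same covariances at all non-zero time lags, then their latent processes have the same law. If both satisfy Assumption 1 with the same $W$ and regressors, then $\theta'=\theta$.*

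The network need not be known. We have
$$
\Phi_\tau^{-1}=\Pi_L^{-\top}\otimes I_n-(\Pi_L^{-\top}\Psi^\top)\otimes W. \tag{4}
$$
Since $W$ has zero diagonal, the own-region blocks give $\Pi_L$, and the other blocks then give $\Psi^\top\otimes W$. Hence the labels determine $W$ up to scale whenever $\Psi\neq0$.

Our main identification result also removes the need to know the link.

**Theorem 3.2 (unknown link).** *Let two models of the form (2), with Borel links $g$ and $g'$, satisfy Assumption 2. Let the first satisfy Assumption 3(b), and suppose that their label processes have the same law.*

*(i) The composition processes $(Z_{it})$ and $(Z'_{it})$ have the same law.*

*(ii) If $g$ is injective, there is an invertible affine map $\alpha$ of $\mathbb R^p$ such that $g'=g\circ\alpha$ almost everywhere and $(\alpha(Y'_{it}))$ has the law of $(Y_{it})$.*

Part (i) identifies the probability that a share is exactly zero. Structural zeros are thus distinguished from sampling zeros, although every observation has $D-1$ zero entries. Part (ii) shows that the transformation which makes the dynamics linear is determined by the data. In (1), the coefficient matrices are then determined up to one common change of basis.

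Much of the dynamics remains identified without normality.

**Theorem 3.3 (unknown link and innovation law).** *Let $m=1$. In two models of the form (2), allow the innovations to be any centred i.i.d. vectors with finite moments of all orders. In each model, let the link be smooth with bounded derivatives of every order, and let $\mathrm E\nabla\mathbf G_0(x_0)$ and $\operatorname{Cov}(x_0,\mathbf G_0(x_0))$ be non-singular. Suppose that the first model satisfies Assumption 3(a) and that the label autocovariances agree.*

*Then $F'$ is similar to $F$. If both models have the form (1) with the same $W$, there are invertible matrices $O_1,\dots,O_n$ such that*
$$
\Pi_\ell'^\top=O_i\Pi_\ell^\top O_i^{-1}\ \text{ for all }i,\ell,\qquad \Psi'^\top=O_i\Psi^\top O_j^{-1}\ \text{ whenever }w_{ij}\ne0 .
$$
*If also $D=2$, both functions $G$ and $G'$ are increasing, and $w_{ij}w_{ji}\neq0$ for some pair, then $\Psi'=\Psi$ and $\Pi'_\ell=\Pi_\ell$ for all $\ell$.*

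### 3.3 Estimation

We return to the Gaussian log-ratio model, with true parameter $\theta_0$. Let $\eta$ stack the vectors $V\xi_{it}$ for $i\le n$ and $t\le T$, and let $\gamma(\theta)$ be its mean. Let $K(\theta)$ be its covariance matrix with the within-cell blocks set to zero. The entries of $\gamma$ and $K$ require Gaussian integrals of dimension at most $2p$. We let $\hat\theta$ minimise, over a set $\Theta$,
$$
Q(\theta)=\omega|\eta-\gamma(\theta)|^2+\|K(\theta)\|_F^2-2(\eta-\gamma(\theta))^\top K(\theta)(\eta-\gamma(\theta)). \tag{5}
$$
Here $\omega$ is any fixed number with $\omega\ge1+2\sup\|K(\theta)\|$, and $\|\cdot\|$ is the spectral norm. The supremum is finite under the next assumption.

A *design* is a choice of $n$, $W$ and regressors. Let $\|\cdot\|_*$ be the larger of the maximal absolute row and column sums.

**Assumption 4.** The set $\Theta$ is compact and has $\theta_0$ in its interior. There are constants $c,C>0$ and $\rho<1$ such that, for all designs considered and all $\theta\in\Theta$, the entries of $X_t$ are bounded by $C$ and
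$$
\|W\|_*+\|S^{-1}\|_*\le C,\quad \|F^h\|_*\le C\rho^h,\quad \|W\|_F^2\ge cn,\quad \sum_{t=1}^mX_t^\top X_t\succeq cnI .
$$

These are stability and rank conditions of the usual kind. We also need non-resonance to hold uniformly, but only at the true parameter.

**Assumption 5.** There are disjoint compact subsets $\mathcal E,\mathcal E'$ of the open unit disc whose union has connected complement. The set $\mathcal E$ is bounded by finitely many smooth curves, and $\mathcal E'$ contains every product of two or more points of $\mathcal E$. At $\theta_0$ and for all designs, the roots lie in the interior of $\mathcal E$, and $\|(zI-F^m)^{-1}\|\le C$ on $\partial\mathcal E$.

For a single design, this is equivalent to Assumption 3(a). Take for $\mathcal E'$ a small disc about zero together with small discs about the finitely many products outside it. Take for $\mathcal E$ sufficiently small discs about the roots.

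For growing networks, suppose that Assumption 3(a) holds when $\Psi$ is set to zero. Then Assumption 5 holds for all sufficiently small $\Psi_0$, because $F^m$ is within $O(\|\Psi_0\|)$ of the Kronecker product of a fixed matrix with $I_n$.

**Theorem 3.4.** *Under Assumptions 1, 4 and 5, there is a finite $T_0$ with the following property. Along every sequence of designs and lengths $T\ge T_0$ with $nT\to\infty$, the estimator $\hat\theta$ is consistent and*
$$
\mathcal I^{-1/2}\mathcal J\sqrt{nT}\,(\hat\theta-\theta_0)\xrightarrow{d}N(0,I),
$$
*where $\mathcal J=(nT)^{-1}\mathrm E\nabla^2Q(\theta_0)$ and $\mathcal I=(nT)^{-1}\operatorname{Var}\nabla Q(\theta_0)$. The eigenvalues of both matrices are bounded away from zero and infinity.*

The theorem covers fixed $n$, fixed $T\ge T_0$ and any joint growth. The rate is optimal, since the Fisher information of the exact compositions is itself $O(nT)$.

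## 4 Limits of Identification

Some condition on the temporal dynamics is necessary. If $D=2$ and $B$, $\Psi$ and all $\Pi_\ell$ vanish, the labels of the log-ratio model are fair coin tosses for every $\Sigma$.

Even exact compositions can fail to identify (1). Let $B$ and all $\Pi_\ell$ vanish, with $\Sigma=\sigma^2I$, $W$ symmetric and $\Psi$ skew-symmetric. Then $S^\top S=I+\Psi\Psi^\top\otimes W^2$, so $\Psi$ and $-\Psi$ give the same law.

Resonance among non-zero roots can defeat continuation to lag zero. Let $A$ have eigenvectors $(5,1,0)$, $(-20,0,1)$ and $(16,-1,-1)$, with eigenvalues $\lambda$, $\lambda^3$ and $\lambda^5$. For small $\lambda>0$, it is the coefficient matrix of a stationary Gaussian VAR(1) process with identity covariance. The first coordinate has autocorrelation
$$
5\lambda^h-20\lambda^{3h}+16\lambda^{5h}=\sin(5\arcsin\lambda^h).
$$
Another linear combination, given by a left eigenvector, has autocorrelation $\lambda^h$. Take the sign of the first coordinate divided by $\sqrt5$, and the sign of this combination. By the arcsine law, both have autocovariance $(2/\pi)\arcsin\lambda^h$ for all $h\ge1$. Their variances are $1/5$ and $1$.

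Thus the continuation step in the proof of Theorem 3.2 is false without a root condition. We do not know whether the theorem itself fails at some resonant, invertible $F$.

## 5 Conclusion

For almost every parameter value, a panel of single labels identifies the same law as a panel of exact compositions, even when the link is unknown. In the log-ratio model, second moments suffice and the rate of estimation is unchanged.

The results have limits. The constant $T_0$ is not explicit, and the asymptotic variance may be large when persistence is weak or the roots are nearly resonant. We have not studied finite-sample performance. Resonant parameters, non-periodic regressors and rates for estimating an unknown link remain open.

## Appendix: Proofs of the theorems

### Preliminaries

An *exponential polynomial* is a finite sum $\sum_\nu p_\nu(k)\nu^k$, with polynomials $p_\nu$ and distinct non-zero *bases* $\nu$. We use the following fact.

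**(E)** If an exponential polynomial is $O(\epsilon^k)$ as $k\to\infty$, then $p_\nu=0$ whenever $|\nu|>\epsilon$.

To prove it, apply the operators $(\text{shift}-\nu')^{1+\deg p_{\nu'}}$ for all $\nu'\ne\nu$. They preserve the bound, remove the other terms and preserve the degree of $p_\nu$.

The entries of a matrix power $M^k$ are exponential polynomials for large $k$, with the non-zero eigenvalues as bases. If $M$ is invertible, the representation holds for all $k\ge0$.

Fix $\rho<1$ above the spectral radii of $F$ and $F'$. Put $\zeta_t=\Gamma^{-1/2}x_t$ and $A=\Gamma^{-1/2}F\Gamma^{1/2}$, so that $\|A\|\le1$ and $\|A^h\|=O(\rho^h)$. A square-integrable function $u$ of a standard Gaussian vector has Hermite coefficient tensors $u_r$, normalised so that $\sum_r|u_r|^2=\mathrm Eu^2$. Mehler's formula (Janson, 1997, Chapter 4) states that
$$
\mathrm E[u(\zeta_0)v(\zeta_h)]=\sum_{r\ge0}\langle v_r,(A^h)^{\otimes r}u_r\rangle,\qquad h\ge0. \tag{A.1}
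$$
The terms with $r\ge\kappa$ sum to $O(\rho^{\kappa h})$.

Let $K_t(h)=\operatorname{Cov}(\mathbf G_{t+h}(x_{t+h}),\mathbf G_t(x_t))$. For $h\ge\tau$ the two windows are disjoint, so $K_t(h)$ is also the covariance of the corresponding vectors $V\xi_a$. By (A.1), for every $\kappa$,
$$
K_t(h)=J_{t+h}F^hC_t+q(F^h)+O(\rho^{\kappa h}). \tag{A.2}
$$
Here $q$ is a matrix of polynomials in the entries of $F^h$, without constant or linear terms. It depends on $\kappa$, and on $t$ and $h$ only modulo $m$. The other matrices are $J_t=\operatorname{Cov}(\mathbf G_t(x_t),x_t)\Gamma^{-1}$ and $C_t=\Gamma J_t^\top$.

Gaussian regression shows that $J_t$ is block diagonal when coordinates are grouped by cell. Its blocks are $J_a=\operatorname{Cov}(G(Y_a),Y_a)\operatorname{Var}(Y_a)^{-1}$. Hence $J_t$ and $C_t$ are invertible under Assumption 2.

**Lemma A.1.** *Let two models satisfy (A.2) for every $\kappa$, with invertible $m$-periodic $J_t$ and $C_t$. Let the first satisfy Assumption 3(a), and suppose that $K_t(h)=K'_t(h)$ for all $t$ and large $h$. Then, with $U_t=J_t'^{-1}J_t$,*
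$$
J'_tC'_t=J_tC_t,\qquad F'=U_{t+1}FU_t^{-1}.
$$

*Proof.* Choose $\kappa$ so that $\rho^{\kappa m}$ is below the modulus of every root, and put $M_t=C_tC_t'^{-1}$. Equating the expansions gives
$$
F'^h=U_{t+h}F^hM_t+\tilde q(F^h,F'^h)+O(\rho^{\kappa h}),
$$
where $\tilde q$ has no constant or linear terms. Both arguments of $\tilde q$ are $O(\rho^h)$. Each substitution of this equation into its right-hand side therefore gains a factor $\rho^h$ in the part that still involves $F'^h$. After finitely many substitutions,
$$
F'^h=U_{t+h}F^hM_t+\bar q(F^h)+O(\rho^{\kappa h}),
$$
again with no constant or linear terms in $\bar q$.

Set $h=mk+j$ with $j\in\{0,1\}$ fixed. As a function of $k$, the term $\bar q(F^h)$ has its bases in $\bigcup_{r\ge2}\Lambda_r$, which is disjoint from $\Lambda_1$. Let $P'$ be the spectral projection of $F'^m$ for its eigenvalues in $\Lambda_1$. By (E),
$$
F'^{mk+j}P'=U_{t+j}F^{mk+j}M_t\qquad\text{for all }k\ge0 .
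$$
At $k=j=0$, the projection $P'$ equals the invertible matrix $U_tM_t$. Hence $P'=U_tM_t=I$, which is the first claim. Taking $k=0$ and $j=1$ gives the second. ∎

The next lemma is a quantitative form of the strict concavity of the multinomial logit likelihood.

**Lemma A.2.** *Let $g=\operatorname{ilr}^{-1}$, $Y\sim N(\mu,\Upsilon)$ and $J=\mathrm E\nabla G(Y)$, and likewise with primes. For parameters in a compact set with positive definite covariances,*
$$
|\mu-\mu'|+\|\Upsilon-\Upsilon'\|_F\le C\big(|\mathrm EG(Y)-\mathrm EG(Y')|+\|J\Upsilon J-J'\Upsilon'J'\|_F\big).
$$

*Proof.* The matrix $J$ is symmetric and positive definite. Put $N=(J\Upsilon J)^{1/2}$ and $M=J^{-1}N$, so that $MM^\top=\Upsilon$. Couple the vectors as $Y=\mu+M\zeta$ and $Y'=\mu'+M'\zeta$, with $\zeta$ standard normal. Integration by parts gives $\mathrm E[G(Y)\zeta^\top]=JM=N$. Therefore
$$
\mathrm E\langle G(Y)-G(Y'),Y-Y'\rangle=\langle\mathrm EG(Y)-\mathrm EG(Y'),\mu-\mu'\rangle+\langle N-N',M-M'\rangle_F .
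$$
Since $\nabla G\succ0$, the integrand on the left is non-negative, and it is at least $c|Y-Y'|^2$ on $\{|\zeta|\le1\}$. The left side is thus at least $c'(|\mu-\mu'|^2+\|M-M'\|_F^2)$. Now apply the Cauchy–Schwarz inequality, and use that the square root is Lipschitz on compact sets of positive definite matrices. ∎

### Proof of Theorem 3.1

Lemma A.1 gives $J'_t\Gamma'J_t'^\top=J_t\Gamma J_t^\top$. Apply Lemma A.2 to each diagonal block, using the equality of the label means. Every $Y'_a$ then has the law of $Y_a$. Thus $\mu'_t=\mu_t$ and $J'_t=J_t$, so $\Gamma'=\Gamma$ and $F'=F$. These quantities determine the latent law. Equations (4) and (3) then determine $\theta$. ∎

### Proof of Theorem 3.2

**Step 1: Continuation to lag zero.** By Lemma A.1 and periodicity, $F'^m=U_0F^mU_0^{-1}$. The two models therefore have the same roots, none of which is zero.

Suppose that square-integrable $u,v,u',v'$ satisfy
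$$
\mathrm E[u(\zeta_0)v(\zeta_{mk})]=\mathrm E[u'(\zeta'_0)v'(\zeta'_{mk})]\quad\text{for all large }k. \tag{A.3}
$$
Let $c_r(k)$ and $c'_r(k)$ be the $r$th terms of (A.1) at $h=mk$. For all $k\ge0$ they are exponential polynomials with bases in $\Lambda_r$, where $\Lambda_0=\{1\}$.

Fix $r$, and choose $\kappa>r$ with $\rho^{\kappa m}<\min_{\nu\in\Lambda_r}|\nu|$. Then $\sum_{s<\kappa}(c_s(k)-c'_s(k))=O(\rho^{\kappa mk})$. The sets $\Lambda_s$ are disjoint, so (E) gives $c_r\equiv c'_r$. At $k=0$ this reads
$$
\langle v_r,u_r\rangle=\langle v'_r,u'_r\rangle\qquad\text{for every }r. \tag{A.4}
$$
Summing over $r$ by Parseval's identity shows that (A.3) also holds at $k=0$.

**Step 2: All joint moments.** Take times $t_0\le\dots\le t_s$ whose successive gaps are either zero or at least $\tau$. Let $\phi_l$ be a product of shares from distinct cells of the window at $t_l$. We claim that $\mathrm E\prod_l\phi_l$ is the same in both models, and use induction on the number of zero gaps.

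With no zero gaps, all cells are distinct. The expectation is then the probability of a pattern of labels.

Now let $t_{l-1}=t_l$, and define
$$
u(\zeta_{t_l})=\mathrm E[\phi_0\cdots\phi_{l-1}\mid\zeta_{t_l}],\qquad v(\zeta_{t_l})=\mathrm E[\phi_l\cdots\phi_s\mid\zeta_{t_l}],
$$
and likewise $u'$ and $v'$. Shift $\phi_l,\dots,\phi_s$ forward by $mk$ periods. By the Markov property and periodicity, the expected product becomes $\mathrm E[u(\zeta_0)v(\zeta_{mk})]$, for every $k\ge0$. When $mk\ge\tau$, there is one zero gap fewer, so (A.3) holds by induction. Step 1 gives equality at $k=0$, which proves the claim.

Every monomial in the shares has this form: divide time into consecutive windows and repeat each as often as needed. Shares are bounded, so their moments determine their law. This proves (i).

**Step 3: The link.** An injective Borel map $g$ has a Borel image and a Borel inverse. By (i), the map $\alpha=g^{-1}\circ g'$ is defined almost everywhere, and $(\alpha(Y'_{it}))$ has the law of $(Y_{it})$.

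Fix a cell $a$ at time zero. Let $u=v$ be a coordinate of $Y_a$, and let $u'=v'$ be the same coordinate of $\alpha(Y'_a)$. Then (A.3) holds. Since $u$ is affine, (A.4) gives $|u'_r|^2=0$ for all $r\ge2$. Hence $\alpha$ is affine almost everywhere. It is invertible because $Y_a$ is non-degenerate. ∎

### Proof of Theorem 3.3

We establish (A.2) by a Taylor expansion of the kind used for functionals of linear processes (Ho and Hsing, 1997). Write $\mathbf G=\mathbf G_0$ and $x_h=F^hx_0+w_h$, where $w_h$ is independent of $x_0$. Put $d_r(h)=\mathrm E\nabla^r\mathbf G(w_h)$. Then
$$
K_0(h)=\sum_{1\le r<\kappa}\frac1{r!}\operatorname{Cov}\big(d_r(h)[(F^hx_0)^{\otimes r}],\mathbf G(x_0)\big)+O(\rho^{\kappa h}).
$$
Since $x_h$ has the law of $x_0$, we also have, for $r<\kappa$,
$$
\mathrm E\nabla^r\mathbf G(x_0)=d_r(h)+\sum_{1\le s<\kappa-r}\frac1{s!}d_{r+s}(h)\big[\mathrm E(F^hx_0)^{\otimes s}\big]+O(\rho^{(\kappa-r)h}).
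$$
By downward induction on $r$, the difference $d_r(h)-\mathrm E\nabla^r\mathbf G(x_0)$ is a polynomial in the entries of $F^h$ without constant term, up to $O(\rho^{(\kappa-r)h})$. Substitution gives (A.2), with $J=\mathrm E\nabla\mathbf G(x_0)$ and $C=\operatorname{Cov}(x_0,\mathbf G(x_0))$.

Lemma A.1 now gives $F'=UFU^{-1}$. The matrix $U$ is block diagonal by cell, and by stationarity its block $O_i$ depends only on the region. Hence $\Phi'_r=O\Phi_rO^{-1}$, where $O$ has these blocks.

The own-region blocks of (4) give the claim for $\Pi_L$. It follows that $S'=OSO^{-1}$, which gives the claim for $\Psi$. Equation (3) gives it for the other $\Pi_\ell$.

In the last case of the theorem, the $O_i$ are positive numbers and $\Psi'=\Psi O_i/O_j=\Psi O_j/O_i$. This forces $\Psi'=\Psi$. ∎

### Proof of Theorem 3.4

Constants are uniform over the designs and over $\Theta$. The stability bounds of Assumption 4 extend, with other constants, to a fixed neighbourhood of $\Theta$, because $\|F^h\|_*\le1/4$ for a fixed $h$. The moving-average representation then bounds the cell means and the $\|\cdot\|_*$-norm of the covariance of the whole latent panel. It also bounds their first three derivatives in $\theta$. The eigenvalues of this covariance are bounded below, because (1) maps the latent process to its innovations by a bounded invertible operator. In particular, the latent Fisher information is $O(nT)$.

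In Steps 1–3, unprimed quantities belong to $\theta_0$ and primed quantities to $\theta\in\Theta$. Put $\delta=|\theta-\theta_0|$ and $|M|_n=n^{-1/2}\|M\|_F$. Let $\Delta_H$ be the largest $|\cdot|_n$-difference between the two models in the means of the cross-sections of $\eta$, or in their covariances at lags $1,\dots,H$.

Call an array $M$ *negligible* if, for every $\epsilon>0$, there are $H$ and $C$ such that $|M|_n\le\epsilon\delta+C\Delta_H$ for all designs and all $\theta$. Negligible arrays remain so under sums and under multiplication by matrices of bounded spectral norm.

**Step 1: Filtering out the non-linear terms.** Fix the marginal laws of two cells $a$ and $b$. Let $\mathcal K_{ab}(R)$ be $\operatorname{Cov}(G(Y_a),G(Y_b))$ as a function of their cross-covariance $R$.

By Mehler's formula, $\mathcal K_{ab}$ is holomorphic and bounded on a fixed complex ball about zero. Its linear term is $J_aRJ_b^\top$, with $J_a,J_b\succeq cI$. The function $G(\mu+\Upsilon^{1/2}\,\cdot)$ is Lipschitz in $(\mu,\Upsilon)$ in the Gaussian $L^2$ norm, so $|\mathcal K_{ab}-\mathcal K'_{ab}|\le C\delta$ on this ball.

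By the inverse function theorem, $\chi_{ab}=\mathcal K_{ab}'^{-1}\circ\mathcal K_{ab}$ is holomorphic on a smaller fixed ball, where $|\chi_{ab}(R)-R|\le C\delta$. Cauchy's estimates bound its $r$-linear Taylor coefficient by $C^r\delta$ for $r\ge2$.

Fix $t$ and $j\in\{0,1\}$, and put $\bar F=F^m$. The states at $t+mk+j$ and $t$ have cross-covariance $R(k)=\bar F^kF^j\Gamma$. Apply the maps $\chi_{ab}$ to it block by block, and write $\chi_r$ for the part of degree $r$. For all $k$ at least some fixed $k_0$, the windows are disjoint and all blocks lie in the balls above. The inverses $\mathcal K_{ab}'^{-1}$ are Lipschitz there, so for $H\ge mk+\tau$,
$$
\Big|R'(k)-U_{t+j}R(k)U_t^\top-\sum_{r\ge2}\chi_r(R(k))\Big|_n\le C\Delta_H. \tag{A.5}
$$

Assumption 5 gives $R(k)=\oint_{\partial\mathcal E}z^k\hat R(z)\,dz$, where $\hat R(z)=(2\pi\mathrm i)^{-1}(zI-\bar F)^{-1}F^j\Gamma$ has bounded spectral norm. For a polynomial $P(z)=\sum_kP_kz^k$, multilinearity yields
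$$
\sum_kP_k\chi_r(R(k))=\oint\cdots\oint P(z_1\cdots z_r)\,\chi_r[\hat R(z_1),\dots,\hat R(z_r)]\,dz_1\cdots dz_r .
$$
Bound one factor in $|\cdot|_n$, and each block of the others by a constant. The $|\cdot|_n$-norm of this expression is then at most $C_1^r\delta\sup|P(z_1\cdots z_r)|$, where $C_1$ does not depend on $P$ or $k_0$. Increase $k_0$ until $C_1\max_{z\in\mathcal E}|z|^{k_0}\le1/2$.

Since $0\in\mathcal E'$, the function equal to $z^{-k_0}$ near $\mathcal E$ and to zero near $\mathcal E'$ is holomorphic. Approximate it by Runge's theorem and multiply by $z^{k_0}$. For every $\epsilon>0$, this gives a polynomial $P$, divisible by $z^{k_0}$, such that
$$
|P(z)|\le\epsilon|z|^{k_0}\ \text{ on }\mathcal E',\qquad\|P(\bar F)-I\|\le\tfrac12 .
$$
Multiply (A.5) by $P_k$ and sum over $k$. The non-linear terms contribute at most $\epsilon\delta\sum_{r\ge2}2^{-r}$. Hence, for $j=0,1$ and some $H$ depending on $P$,
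$$
\big|P(\bar F')F'^j\Gamma'-U_{t+j}P(\bar F)F^j\Gamma U_t^\top\big|_n\le\epsilon\delta+C_P\Delta_H. \tag{A.6}
$$

**Step 2: The reduced form.** Subtract $F'$ times the case $j=0$ of (A.6) from the case $j=1$. What remains is $(F'U_t-U_{t+1}F)P(\bar F)\Gamma U_t^\top$. The last three factors have inverses bounded independently of $\epsilon$. Thus $F'U_t-U_{t+1}F$ is negligible.

By periodicity, $P(\bar F')-U_tP(\bar F)U_t^{-1}$ is then negligible for each fixed $P$. Insert this into the case $j=0$. For suitable $H$ and $C$,
$$
\big|U_tP(\bar F)U_t^{-1}(\Gamma'-U_t\Gamma U_t^\top)\big|_n\le2\epsilon\delta+C\Delta_H .
$$
As $\epsilon$ was arbitrary, $J'_t\Gamma'J_t'^\top-J_t\Gamma J_t^\top$ is negligible.

Apply Lemma A.2 in each cell and sum the squares. The differences between the latent cell means and variances are negligible. So is $U_t-I$, because $J_a$ is Lipschitz in these quantities. Consequently $\mu'_t-\mu_t$, $F'-F$ and $\Gamma'-\Gamma$ are negligible. The same holds for $\Omega'-\Omega$, since $\Omega$ is the leading block of $\Gamma-F\Gamma F^\top$.

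**Step 3: The structural parameters.** Assumption 5 excludes zero roots, so $\Pi_L$ is invertible and $\Phi_\tau^{-1}$ is bounded by (4). With $N=\Pi_L'^\top\Pi_L^{-\top}$,
$$
S'(\Phi_\tau-\Phi'_\tau)\Phi_\tau^{-1}=(I-N)\otimes I_n-(\Psi'^\top-N\Psi^\top)\otimes W .
$$
The left side is negligible. The two terms on the right are orthogonal because $\operatorname{tr}W=0$, and $\|W\|_F^2\ge cn$. Hence $\|\Psi'-\Psi\|$ obeys a bound $\epsilon\delta+C\Delta_H$ for every $\epsilon$.

By (3) and the rank condition on the regressors, the differences in $\Pi_\ell$, $\Sigma$ and $B$ obey such bounds too. Thus $\delta\le\delta/2+C\Delta_H$ for some fixed $H$ and $C$. We conclude that
$$
|\theta-\theta_0|\le2C\Delta_H\qquad\text{for all designs and all }\theta\in\Theta. \tag{A.7}
$$

**Step 4: Consistency.** Put $d=\gamma(\theta)-\gamma(\theta_0)$. Since $K(\theta)$ has zero within-cell blocks,
$$
\mathrm EQ(\theta)-\mathrm EQ(\theta_0)=d^\top(\omega I-2K(\theta))d+\|K(\theta)-K(\theta_0)\|_F^2 .
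$$
Let $T\ge T_0=2(H+m)$. Each phase and each lag up to $H$ then occurs at least $T/(2m)$ times. By (A.7) and the choice of $\omega$,
$$
\mathrm EQ(\theta)-\mathrm EQ(\theta_0)\ge c\,nT|\theta-\theta_0|^2. \tag{A.8}
$$

A block $K_{ab}$ is a smooth function of the two marginal laws and the cross-covariance $R_{ab}$, and it vanishes when $R_{ab}=0$. Its derivatives in $\theta$ of order at most three are therefore bounded by $C\sum_{r\le3}|\nabla_\theta^rR_{ab}|$. Hence $K$ and these derivatives are bounded in $\|\cdot\|_*$. It follows that $Q/(nT)$ has three bounded derivatives. It also follows that changing one label changes $Q$, $\nabla Q$ and $\nabla^2Q$ by at most a constant.

Write $\eta_a=\varphi(\mathcal X_a)$ with $\mathcal X_a=(Y_a,\upsilon_a)$. Here the $\upsilon_a$ are independent standard normal variables and $\varphi$ is a fixed bounded Borel function. The Gaussian vector $\mathcal X$ has covariance eigenvalues in a fixed interval $[c_1,c_2]\subset(0,\infty)$. For a bounded function $\Xi$ of $\mathcal X$, and any bounded functions $\Xi_a$ not involving $\mathcal X_a$,
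$$
\operatorname{Var}\Xi\le\frac{c_2}{c_1}\sum_a\mathrm E(\Xi-\Xi_a)^2. \tag{A.9}
$$

To verify this, write $\mathcal X=\mathcal Y+\sqrt{c_1}\,\varepsilon$, where $\varepsilon$ is standard normal and independent of the Gaussian vector $\mathcal Y$. The Efron–Stein inequality bounds $\mathrm E\operatorname{Var}(\Xi\mid\mathcal Y)$ by the sum in (A.9). The gradient of $\mathrm E[\Xi\mid\mathcal Y]$ in cell $a$ is $c_1^{-1/2}\mathrm E[(\Xi-\Xi_a)\varepsilon_a\mid\mathcal Y]$. The Bessel and Gaussian Poincaré inequalities therefore bound $\operatorname{Var}\mathrm E[\Xi\mid\mathcal Y]$ by $(c_2-c_1)/c_1$ times the same sum.

By (A.9), $Q$ and its first two derivatives have variances $O(nT)$. Equicontinuity gives $\sup_\Theta|Q-\mathrm EQ|=o_p(nT)$, and (A.8) gives consistency. Moreover, (A.8) implies $\mathrm E\nabla Q(\theta_0)=0$ and $\mathcal J\succeq cI$. A Taylor expansion now yields
$$
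\mathcal J\sqrt{nT}(\hat\theta-\theta_0)=-(nT)^{-1/2}\nabla Q(\theta_0)+o_p(1). \tag{A.10}
$$

**Step 5: Asymptotic normality.** The calculation in Step 4 gives $\mathrm E_\theta\nabla Q(\theta)=0$ for all $\theta$ near $\theta_0$. Differentiating shows that the covariance of $\nabla Q(\theta_0)$ with the latent score is $-nT\mathcal J$. The latent information is $O(nT)$, so the Cauchy–Schwarz inequality gives $\mathcal I\succeq cI$.

Up to a constant, each unit linear combination of $\nabla Q(\theta_0)$ has the form $\Xi=v^\top\eta+\eta^\top M\eta$. Here $v$ has bounded entries, $M$ is symmetric and $\|M\|_*\le C$.

The densities of the $\mathcal X_a$ are dominated by one integrable function. We can therefore choose a smooth, compactly supported $\tilde\varphi$, with the same bound as $\varphi$, such that $r_a=\eta_a-\tilde\varphi(\mathcal X_a)$ satisfies $\mathrm E|r_a|^2\le\epsilon$ in every cell. Let $\tilde\Xi$ be the same form evaluated at the $\tilde\varphi(\mathcal X_a)$. The terms of $\Xi-\tilde\Xi$ that involve cell $a$ are bounded by $C(|r_a|+\sum_b\|M_{ab}\||r_b|)$. Thus (A.9) gives
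$$
\operatorname{Var}(\Xi-\tilde\Xi)\le C\epsilon\,nT .
$$

We now use the second-order Poincaré inequality (Chatterjee, 2009, Theorem 2.2). It bounds the total variation distance between $\tilde\Xi$ and the normal law with the same mean and variance by
$$
2\sqrt5\,c_2^{3/2}\,(\mathrm E|\nabla\tilde\Xi|^4)^{1/4}(\mathrm E\|\nabla^2\tilde\Xi\|^4)^{1/4}\big/\operatorname{Var}\tilde\Xi ,
$$
where derivatives are taken in $\mathcal X$. For fixed small $\epsilon$, the gradient is $O(\sqrt{nT})$, the Hessian is $O(1)$ and the variance is at least $c\,nT$. The bound therefore tends to zero.

Letting $\epsilon\downarrow0$ proves that the standardised $\Xi$ is asymptotically normal. The Cramér–Wold device and (A.10) complete the proof. ∎
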